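# Lifted Support Matrix Machines: Five Auxiliary Functions Make Every Local Minimizer Robust

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating a convex loss protects the global minimizer of a classification problem against outliers, but algorithms search locally. For the robust multicategory support matrix machine of Qian et al. [12], we show that one outlier can create a local minimizer that has broken down. We remove this defect by training five auxiliary linear functions with the classifier. Five suffice for every dimension and every number of classes. The new objective is still a penalized average of bounded losses, and it has no new tuning parameter. For every dataset and every truncated convex loss, its value at *every local minimizer* is at most the *global minimum* of the truncated problem.

Suppose that the clean features have bounded second moments and that a fraction $\epsilon$ of the observations is replaced arbitrarily. With suitable tuning, every local minimizer then has the minimax excess risk of order $\sqrt\epsilon$, and the angular breakdown point has a dimension-free lower bound. Perturbed stochastic gradient descent attains the risk bound in polynomial time from any starting point. We also find the exact worst-case displacement of local minimizers for an arbitrary smooth loss, in a quadratic model of the clean objective. In that model, a classification loss bounded below needs three auxiliary functions to keep the displacement finite.

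**Keywords** Angle-based classifiers; Breakdown point; Local minimizers; Nonconvex optimization; Superharmonic functions; Truncated loss

## 1 Introduction

One distant observation can reverse a linear classifier trained with a convex margin loss [19]. The standard remedy is to truncate the loss [15]. Qian et al. [12] combined truncation with the support matrix machine [9] and the angle-based framework [17], obtaining the *Robust Multicategory Support Matrix Machine* (RMSMM). They bounded its breakdown point from below and designed a difference-of-convex algorithm for it. However, their robustness theorem concerns the global minimizer, while their algorithm seeks a stationary point. Proposition 1 below shows that the theorem fails for local minimizers. We therefore ask whether a truncated loss can be modified so that all of its local minimizers are robust, even when both features and labels are corrupted.

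Three lines of work come closest.

- The landscapes of nonconvex M-estimators are studied in [10, 18], where the covariates follow a regular distribution and only the responses contain outliers.
- Corrupted covariates can be handled by algorithms that filter or prune the sample [1, 6, 7]. Benign stationary points are known for related problems whose variables are the weights of the observations [5, 20]. Those objectives couple all observations through a matrix norm and are not averages of losses.
- Truncated and 0–1 losses have semidefinite relaxations [4, 16], with a number of variables quadratic in the dimension or the sample size.

We know of no earlier loss for which every local minimizer of the penalized empirical risk has a dimension-free guarantee under arbitrary contamination.

**Our approach and contribution:** An outlier raises a thin wall in the parameter space, and local search can stop behind it. We add directions in which the wall can be bypassed.

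1. We construct a lifted objective with $K+4$ coefficient matrices in place of $K-1$. All its local minimum values are at most the global minimum of the RMSMM, with no assumption on the data (Theorem 1).
2. Perturbed stochastic gradient descent finds a point with the same statistical guarantees, up to any tolerance. Its running time does not depend on the size of the outliers (Theorem 2).
3. All local minimizers satisfy dimension-free risk and breakdown bounds (Theorems 3 and 4). The rate $\sqrt\epsilon$ is known for filtering algorithms [6, 7]. Here it is a property of the loss itself.
4. In a quadratic model, we characterize the smooth losses whose local minimizers resist outliers, and we determine the least number of auxiliary functions (Theorems 5 and 6).

Several ingredients are borrowed. Our loss solves a two-moment problem, which for the hinge is Scarf's inventory problem [13]. The objective is a Burer–Monteiro factorization [3], with a modified penalty, of a relaxation analogous to that of Cepeda, Gómez and Han [4]. Averaging optimality conditions over random directions of a constant-rank factorization appears in [11]. Superharmonic functions and recurrence play the role here that they play in shrinkage estimation [2, 14].

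**Paper organization:** Section 2 exhibits the defect and defines the lifted model. Section 3 studies its landscape and gives the algorithm. Section 4 contains the statistical results, and Section 5 treats the number of auxiliary functions. Section 6 concludes. The appendix contains the proofs omitted from the text.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We set $[a]_+=\max\{a,0\}$ and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. The matrix $(\mathbf M;\mathbf V)$ stacks $\mathbf M$ above $\mathbf V$. A distribution $\tilde P$ is an *$\epsilon$-contamination* of $P$ if $|\tilde P(A)-P(A)|\le\epsilon$ for all events $A$. Replacing $m$ of $N$ observations gives an $(m/N)$-contamination of the empirical distribution.

## 2 Methodology

Let $\mathbf X\in\mathbb R^{p\times q}$ be the input, $\mathbf x=\operatorname{vec}(\mathbf X)\in\mathbb R^d$ with $d=pq$, and $y\in\{1,\dots,K\}$ the label. The distribution $P$ of $(\mathbf x,y)$ may be an empirical or a population distribution.

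### 2.1 Review of the Robust Multicategory SMM

The classes are coded by unit vectors $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^{K-1}$ with sum zero and pairwise inner products $-1/(K-1)$. The rows of $\mathbf M\in\mathbb R^{(K-1)\times d}$ are vectorized matrices $\mathbf M_j\in\mathbb R^{p\times q}$. The predicted class maximizes $\langle\mathbf{Mx},\mathbf w_k\rangle$. After division by $K-1$, the objective of [12] takes the form

$$F_P(\mathbf M)\triangleq E_P\min\{\ell(\mathbf{Mx}),B\}+\lambda J(\mathbf M),\qquad J(\mathbf M)\triangleq\tfrac12\|\mathbf M\|_F^2+\Omega(\mathbf M).\tag{1}$$

Here $\lambda>0$, $\Omega(\mathbf M)=\tau\sum_j\|\mathbf M_j\|_*$, and $B=1-s\ge1$ is the truncation level. The expectation also averages over a function $\ell$ drawn, given $y$, as

$$\ell(\mathbf u)=\begin{cases}[1-\langle\mathbf u,\mathbf w_y\rangle/(K-1)]_+&\text{with probability }\gamma,\\ [1+\langle\mathbf u,\mathbf w_k\rangle]_+&\text{with probability }\frac{1-\gamma}{K-1}\text{ for each }k\ne y.\end{cases}\tag{2}$$

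We write $F_P^*=\min F_P$, and $R_P(\mathbf M)=E_P\,\ell(\mathbf{Mx})$ for the untruncated risk.

Following [12, 19], a matrix $\widetilde{\mathbf M}$ has *broken down* relative to $\widehat{\mathbf M}$ if $\mathbf w_k^\top\widehat{\mathbf M}\widetilde{\mathbf M}^\top\mathbf w_k\le0$ for some $k$.

**Proposition 1** *Let $\gamma<1$. For every sample and every $\widehat{\mathbf M}\ne\mathbf 0$, one observation can be replaced so that (1) has a local minimizer that has broken down relative to $\widehat{\mathbf M}$.*

From now on, (2) may be replaced by any finite list of nonnegative, convex, 1-Lipschitz functions with $\ell(\mathbf 0)\le1$. After rescaling, this includes the Crammer–Singer and multinomial logistic losses. Likewise, $\Omega$ may be any nonnegative, convex, Lipschitz function with $\Omega(\mathbf 0)=0$.

### 2.2 Lifted Multicategory SMM

For $\mathbf u\in\mathbb R^{K-1}$ and $v\ge0$, define

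$$\Lambda_\ell(\mathbf u,v)\triangleq B-\sup_{\boldsymbol\xi}\,[B-\ell(\boldsymbol\xi)]_+\,\frac{v}{v+\|\mathbf u-\boldsymbol\xi\|^2},\tag{3}$$

with $0/0=1$. We introduce $\mathbf V\in\mathbb R^{5\times d}$ and propose the objective

$$G_P(\mathbf M,\mathbf V)\triangleq E_P\,\Lambda_\ell\big(\mathbf{Mx},\|\mathbf{Vx}\|^2\big)+\lambda J(\mathbf M)+\frac{\lambda}{10}\|\mathbf V\|_F^2.\tag{4}$$

Prediction uses $\mathbf M$ alone. The next lemma shows that $\|\mathbf{Vx}\|^2$ acts as a variance allowed for the prediction at $\mathbf x$.

**Lemma 1** *We have*

$$\Lambda_\ell(\mathbf u,v)=\inf\big\{E\min\{\ell(\mathbf U),B\}:\ E\mathbf U=\mathbf u,\ E\|\mathbf U-\mathbf u\|^2\le v\big\}.\tag{5}$$

*Hence $\Lambda_\ell$ takes values in $[0,B]$, is nonincreasing in $v$, and is 1-Lipschitz in each of $\mathbf u$ and $\sqrt v$. Moreover, $G_P(\mathbf M,\mathbf 0)=F_P(\mathbf M)$.*

For a hinge $\ell(\mathbf u)=[1-\langle\mathbf b,\mathbf u\rangle]_+$, put $t=1-\langle\mathbf b,\mathbf u\rangle$, $\bar v=\|\mathbf b\|^2v$ and $\varrho=\sqrt{(t-B)^2+\bar v}$. Then

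$$\Lambda_\ell(\mathbf u,v)=\begin{cases}0&t\le0,\\ (t+B-\varrho)/2&t>0,\ \varrho\le B,\\ Bt^2/(t^2+\bar v)&t>0,\ \varrho>B.\end{cases}\tag{6}$$

Thus the lift costs five more inner products per observation.

## 3 Optimization Algorithm

The function $G_P$ is nonconvex in general. We show that it nevertheless satisfies a convexity inequality on average along certain random paths.

### 3.1 The Landscape of (4)

The number five comes from the following lemma.

**Lemma 2** *Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_5)$. For all $\mathbf u$, all $\mathbf z\in\mathbb R^5$ and all $t\ge0$,*

$$E\,\Lambda_\ell\big(\mathbf u,\|\mathbf z+\sqrt t\,\mathbf g\|^2\big)\le\Lambda_\ell\big(\mathbf u,\|\mathbf z\|^2+t\big).$$

*Proof* For $c>0$, let $H(\mathbf z,t)=(c+\|\mathbf z\|^2+t)^{-1}$. In five dimensions,

$$\tfrac12\Delta_{\mathbf z}H=-5H^2+4\|\mathbf z\|^2H^3\le-H^2=\partial_tH.$$

By the heat equation, $a\mapsto E\,H(\mathbf z+\sqrt a\,\mathbf g,t-a)$ is nonincreasing on $[0,t]$. Therefore

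$$E\,\frac1{c+\|\mathbf z+\sqrt t\,\mathbf g\|^2}\le\frac1{c+\|\mathbf z\|^2+t}.$$

By (3), $\Lambda_\ell(\mathbf u,\cdot)$ is an infimum of functions $v\mapsto c_1+c_2/(c+v)$ with $c_2\ge0$ and $c>0$. Each satisfies the claimed inequality, so their infimum does too. □

**Theorem 1** *Let $P$ be arbitrary. Given $(\mathbf M,\mathbf V)$ and $\mathbf M^*$, put $\mathbf D=\mathbf M^*-\mathbf M$. Let $\boldsymbol\Gamma\in\mathbb R^{5\times(K-1)}$ have independent standard normal entries. For $\eta\in[0,1]$, set*

$$\mathbf M_\eta=\mathbf M+\eta\mathbf D,\qquad\mathbf V_\eta=\sqrt{1-\eta}\,\mathbf V+\sqrt{\eta(1-\eta)}\,\boldsymbol\Gamma\mathbf D.\tag{7}$$

*Then*

$$E\,G_P(\mathbf M_\eta,\mathbf V_\eta)\le(1-\eta)\,G_P(\mathbf M,\mathbf V)+\eta\,F_P(\mathbf M^*).\tag{8}$$

*Consequently, every local minimizer of $G_P$ satisfies $G_P(\mathbf M,\mathbf V)\le F_P^*$.*

*Proof* Fix $\mathbf x$ and $\ell$. Write $\mathbf u=\mathbf{Mx}$, $\mathbf u^*=\mathbf M^*\mathbf x$, $v=\|\mathbf{Vx}\|^2$ and

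$$v_\eta=(1-\eta)v+\eta(1-\eta)\|\mathbf u^*-\mathbf u\|^2.$$

The vector $\boldsymbol\Gamma\mathbf{Dx}$ is distributed as $\|\mathbf u^*-\mathbf u\|\mathbf g$. By Lemma 2, the expected loss at $(\mathbf M_\eta,\mathbf V_\eta)$ is at most $\Lambda_\ell(\mathbf M_\eta\mathbf x,v_\eta)$.

Take any $\mathbf U$ feasible in (5), and replace it by $\mathbf u^*$ independently with probability $\eta$. The result has mean $\mathbf M_\eta\mathbf x$ and total variance at most $v_\eta$. Hence

$$\Lambda_\ell(\mathbf M_\eta\mathbf x,v_\eta)\le(1-\eta)\Lambda_\ell(\mathbf u,v)+\eta\min\{\ell(\mathbf u^*),B\}.$$

For the quadratic penalties, we have

$$\tfrac12\|\mathbf M_\eta\|_F^2=\tfrac{1-\eta}2\|\mathbf M\|_F^2+\tfrac\eta2\|\mathbf M^*\|_F^2-\tfrac{\eta(1-\eta)}2\|\mathbf D\|_F^2,$$

$$\tfrac1{10}E\|\mathbf V_\eta\|_F^2=\tfrac{1-\eta}{10}\|\mathbf V\|_F^2+\tfrac{\eta(1-\eta)}2\|\mathbf D\|_F^2.$$

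The terms in $\mathbf D$ cancel. Integrating the loss bound and using the convexity of $\Omega$ gives (8).

Now let $(\mathbf M,\mathbf V)$ minimize $G_P$ on a ball around it. By the Gaussian tail bound, (7) leaves the ball with probability $o(\eta)$ as $\eta\to0$. Since $G_P\ge0$, the left side of (8) is at least $(1-o(\eta))G_P(\mathbf M,\mathbf V)$. Rearranging and dividing by $\eta$ yields $G_P(\mathbf M,\mathbf V)\le F_P(\mathbf M^*)$ for every $\mathbf M^*$. □

Local minimizers exist because $G_P$ is continuous and coercive. Each one gives a lower bound on the global minimum of (1). If it has $\mathbf V=\mathbf 0$, then $\mathbf M$ solves (1) globally.

We call $(\mathbf M,\mathbf V)$ *$\zeta$-good for $P$* if $G_P(\mathbf M,\mathbf V)\le F_P^*+\zeta$. All our statistical results follow from this property.

**Corollary 1** *If $\tilde P$ is an $\epsilon$-contamination of $P$, then every local minimizer of $G_{\tilde P}$ is $2\epsilon B$-good for $P$.*

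*Proof* The losses lie in $[0,B]$, so $G_P\le G_{\tilde P}+\epsilon B$ and $F^*_{\tilde P}\le F_P^*+\epsilon B$. Apply Theorem 1 to $\tilde P$. □

### 3.2 The Algorithm and Its Convergence Guarantee

Our only assumption on the clean distribution is

$$\|E_P\,\mathbf{xx}^\top\|_2\le\sigma^2.\tag{9}$$

In the model $\mathbf X=\mathbf C_y+\mathbf E$ of [12], we may take $\sigma^2$ to be $\max_k\|\mathbf C_k\|_F^2$ plus the variance of one noise entry.

Write $\boldsymbol\Theta=(\mathbf M;\mathbf V)$. Let $\boldsymbol\Xi$ and $\boldsymbol\Xi'$ be independent standard Gaussian matrices of the same size. We apply perturbed stochastic gradient descent [8] to the smoothed objective $f(\boldsymbol\Theta)\triangleq E\,G_{\tilde P}(\boldsymbol\Theta+\delta\boldsymbol\Xi)$.

**Algorithm 1** (Perturbed stochastic gradient descent for the lifted SMM)

1. **Initialization:** Choose any $\boldsymbol\Theta^0$, positive parameters $\delta,\mu,\nu$, and a horizon $T$.
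2. **For** $t=0,\dots,T-1$, **perform**
   - Draw $(\mathbf x,\ell)$ according to $\tilde P$, and draw $\boldsymbol\Xi,\boldsymbol\Xi'$.
   - Put $(\mathbf M';\mathbf V')=\boldsymbol\Theta^t+\delta\boldsymbol\Xi$ and choose $\mathbf S\in\partial\Omega(\mathbf M')$.
   - Set $\widehat\nabla=\delta^{-1}\Lambda_\ell(\mathbf M'\mathbf x,\|\mathbf V'\mathbf x\|^2)\,\boldsymbol\Xi+\lambda(\mathbf M^t+\mathbf S;\ \mathbf V^t/5)$.
   - Update $\boldsymbol\Theta^{t+1}=\boldsymbol\Theta^t-\mu(\widehat\nabla+\nu\boldsymbol\Xi')$.
3. **Return** the iterate with the smallest Monte Carlo estimate of $f$.

**Theorem 2** *Let $P$ satisfy (9), let $\tilde P$ be an $\epsilon$-contamination of $P$, and let $L$ be a Lipschitz constant of $\lambda\Omega$. For $\kappa,\omega\in(0,1)$, the parameters can be chosen independently of $\tilde P$ so that the output is $(2\epsilon B+\kappa)$-good for $P$ with probability at least $1-\omega$. The number of draws and of evaluations of $\Lambda_\ell$, $\Omega$ and $\partial\Omega$ is polynomial in*

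$$K,\ d,\ B,\ L,\ \sigma,\ \lambda,\ \lambda^{-1},\ \kappa^{-1},\ \|\boldsymbol\Theta^0\|_F,\ \log\omega^{-1}.$$

## 4 Statistical Properties

Since $G_P(\mathbf M,\mathbf V)$ can be smaller than $F_P(\mathbf M)$, we must check that $\mathbf V$ cannot conceal a poor classifier. Under (9), making $\|\mathbf{Vx}\|$ large on many clean observations incurs a large penalty. The next results quantify this.

### 4.1 Risk Bounds

Let $\overline{\mathbf M}$ minimize $R_P+\lambda J$. This is the convex multicategory SMM fitted to the clean data. Put $\chi^2\triangleq E_P[\ell(\overline{\mathbf M}\mathbf x)-B/2]_+^2$, which vanishes when no clean loss exceeds $B/2$.

**Theorem 3** *Let $P$ satisfy (9), and let $(\mathbf M,\mathbf V)$ be $\zeta$-good for $P$. Then*

$$F_P(\mathbf M)\le\frac87\max\Big\{1,\sqrt{\frac{5\sigma^2}{\lambda B}}\Big\}\,(F_P^*+\zeta).\tag{10}$$

*If also $B\ge2$ and $\lambda B\ge5\sigma^2$, then*

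$$R_P(\mathbf M)+\lambda\Omega(\mathbf M)\le\min_{\mathbf M^*}\{R_P(\mathbf M^*)+\lambda J(\mathbf M^*)\}+\zeta,\tag{11}$$

$$\|\mathbf M-\overline{\mathbf M}\|_F^2\le\frac4\lambda\Big(\zeta+\frac{\chi^2}B\Big).\tag{12}$$

By Corollary 1, these bounds hold with $\zeta=2\epsilon B$ at every local minimizer computed from contaminated data. When $\epsilon=\chi=0$, (12) shows that every local minimizer reproduces the convex SMM exactly.

For the loss (2) with $\gamma<1$, the misclassification rate is at most $\frac{K-1}{1-\gamma}F_P(\mathbf M)$. Indeed, a wrong prediction $k$ has $\langle\mathbf{Mx},\mathbf w_k\rangle\ge0$.

**Corollary 2** *Let $P$ satisfy (9), and let $\Omega=0$, $0<\epsilon\le1/4$ and $1\le\sigma r\le\epsilon^{-1/2}$. Choose $B=\sigma r\sqrt{5/(4\epsilon)}$ and $\lambda=5\sigma^2/B$. For every $\epsilon$-contamination $\tilde P$ of $P$, every local minimizer of $G_{\tilde P}$ satisfies*

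$$R_P(\mathbf M)-\min_{\|\mathbf M^*\|_F\le r}R_P(\mathbf M^*)\le2\sqrt5\,\sigma r\sqrt\epsilon.$$

*For the binary hinge loss, no rule that selects $\mathbf M$ from $\tilde P$ can guarantee a bound below $\sigma r\sqrt\epsilon/8$.*

### 4.2 Breakdown Point Analysis

Let $P$ be the empirical distribution of $N$ observations. We define the *local angular breakdown point* as the least fraction of them that must be replaced for some local minimizer on the new sample to break down relative to some local minimizer on the original sample. For the RMSMM with $\gamma<1$ it is at most $1/N$, by Proposition 1.

**Theorem 4** *Let $P$ satisfy (9), and suppose that $b\triangleq\min_k\|\overline{\mathbf M}^\top\mathbf w_k\|>0$. If*

$$B\ge\max\Big\{2,\ \frac{16\sigma^2\|\overline{\mathbf M}\|_F^2}{\lambda b^2}\Big\},$$

*then the local angular breakdown point of (4) is at least $\lambda b^2/(32B)$.*

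**Remark 1** (*Nonlinear learning*) The proofs of Theorems 1, 3 and 4 do not use the finiteness of $d$. They hold when $\mathbf x$ and the rows of $\mathbf M$ and $\mathbf V$ lie in a separable Hilbert space, with $F_P^*$ read as an infimum. They therefore cover kernel classifiers, including those with unbounded kernels. Nonlinear learning was one of the directions left open in [12].

## 5 The Number of Auxiliary Functions

We now ask whether another loss could succeed without auxiliary functions. Allow $h\ge0$ of them, and let $\phi_1,\dots,\phi_K$ be arbitrary $C^2$ losses of the outputs $\mathbf o=(\mathbf u,\mathbf z)\in\mathbb R^{K-1}\times\mathbb R^h$. To isolate the effect of the outliers, we model the clean objective by a quadratic and consider

$$\tfrac12\|\boldsymbol\Theta-\boldsymbol\Theta_0\|_F^2+\epsilon\,E_Q\,\phi_y(\boldsymbol\Theta\mathbf x).\tag{13}$$

The *local bias* $\beta(\epsilon)$ is the supremum of $\|\mathbf M-\mathbf M_0\|_2$ over all local minimizers $\boldsymbol\Theta=(\mathbf M;\mathbf V)$ of (13). The supremum also ranges over the dimension $d$, the center $\boldsymbol\Theta_0=(\mathbf M_0;\mathbf V_0)$, and all finitely supported distributions $Q$.

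For a unit vector $\mathbf b\in\mathbb R^{K-1}$, let $c(\mathbf b)$ be the infimum of $\operatorname{tr}\boldsymbol\Sigma$ over all $\boldsymbol\Sigma\succeq0$ such that

$$\langle\boldsymbol\Sigma,\nabla^2\phi_k(\mathbf o)\rangle+\langle\mathbf b,\nabla_{\mathbf u}\phi_k(\mathbf o)\rangle^2\le0\qquad\text{for all }\mathbf o,k.\tag{14}$$

We set $c(\mathbf b)=\infty$ if there is no such matrix.

**Theorem 5** *For every $\epsilon>0$, we have $\beta(\epsilon)^2=\epsilon\,\sup_{\|\mathbf b\|=1}c(\mathbf b)$.*

Thus the local bias is either infinite for every $\epsilon$ or proportional to $\sqrt\epsilon$. Boundedness of the loss, which protects the global minimizer, does not decide which case occurs. The deciding condition is (14), a strong form of superharmonicity.

Consider a classification loss $\mathcal L$ such that

$$\inf\{\mathcal L(\mathbf u,k):\langle\mathbf u,\mathbf w_k\rangle<0\}>\inf_{\mathbf u}\mathcal L(\mathbf u,k)\qquad\text{for every }k.\tag{15}$$

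Every classification-calibrated loss satisfies (15), because class $k$ is never predicted when $\langle\mathbf u,\mathbf w_k\rangle<0$. An *extension* of $\mathcal L$ is a family of $C^2$, uniformly continuous functions $\phi_k$, bounded below, with $\phi_k(\mathbf u,\mathbf 0)=\mathcal L(\mathbf u,k)$.

**Theorem 6** *Let $K\ge2$. Let each $\mathcal L(\cdot,k)$ be $C^2$ and 1-Lipschitz with values in $[0,B]$, and assume (15). If $h\le2$, every extension has infinite local bias. If $h\ge3$, some extension has $\beta(\epsilon)\le\sqrt{12\epsilon}$.*

The case $h=0$ shows that reshaping a smooth truncated loss cannot make its local bias finite. The lower bound on $\phi_k$ is needed: for $h=2$, the function $-\log(e^{-\mathcal L}+\|\mathbf z\|^2)$ satisfies (14). The extension with three functions in Theorem 6 differs from (3), and we do not claim Theorem 1 for it.

## 6 Concluding Remarks

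Five auxiliary functions make all local minimizers of a truncated convex risk robust to corrupted features and labels. The resulting problem is a penalized empirical risk that can be trained one observation at a time.

Three limitations remain. First, the polynomial in Theorem 2 is not optimized, and we report no numerical experiments. Second, the necessity result in Theorem 6 is proved in the model (13). Third, for an empirical distribution with isotropic noise and $N\ll pq$, the constant $\sigma^2$ is at least of order $pq/N$. Our contamination bounds are then no longer dimension-free, even if the classifier has low rank.

## A Appendix: Proofs of Technical Results

### A.1 Proof of Proposition 1: One outlier creates a trap

Choose $k$ with $\widehat{\mathbf M}^\top\mathbf w_k\ne\mathbf 0$, and let $\mathbf m$ be the unit vector in that direction. Replace one observation by $\mathbf x^o=-c\,\mathbf m$ with label $k$, where $c>0$. Let $F$ be the new objective, and let $F_0$ be $F$ without the loss of this observation. Then $F_0$ is continuous, coercive and independent of $c$. Let $\mathbf M'$ minimize $F_0$ on the closed cone

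$$\mathcal C=\{\mathbf M:\langle\mathbf{Mm},\mathbf w_j\rangle\ge0\text{ for all }j\ne k\}.$$

On the boundary of $\mathcal C$, some $j\ne k$ has $\langle\mathbf{Mx}^o,\mathbf w_j\rangle=0$. There we have

$$F\ge F_0(\mathbf M')+\frac{1-\gamma}{(K-1)N}.$$

The matrix $\mathbf M''=\mathbf M'-c^{-1}(K-1)\mathbf w_k\mathbf m^\top$ lies in $\mathcal C$. It satisfies $\langle\mathbf M''\mathbf x^o,\mathbf w_j\rangle\le-1$ for $j\ne k$, and hence $\langle\mathbf M''\mathbf x^o,\mathbf w_k\rangle\ge K-1$. The outlier thus has zero loss at $\mathbf M''$, so $F(\mathbf M'')\to F_0(\mathbf M')$ as $c\to\infty$.

For large $c$, a minimizer $\widetilde{\mathbf M}$ of $F$ on $\mathcal C$ is therefore interior. It is a local minimizer of $F$, and

$$\langle\widetilde{\mathbf M}\mathbf m,\mathbf w_k\rangle=-\sum_{j\ne k}\langle\widetilde{\mathbf M}\mathbf m,\mathbf w_j\rangle<0.\qquad\square$$

### A.2 Proof of Lemma 1 and derivation of (6)

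Let $\mathbf U$ be feasible in (5), let $A=\{\ell(\mathbf U)<B\}$, and let $\pi=\Pr(A)$. We may assume $\pi>0$. Put $\boldsymbol\xi=E[\mathbf U\mid A]$. Jensen's inequality gives

$$B-E\min\{\ell(\mathbf U),B\}\le\pi\,(B-\ell(\boldsymbol\xi)).$$

Since $\pi(\boldsymbol\xi-\mathbf u)=E[(\mathbf U-\mathbf u)(\mathbb I_A-\pi)]$, the Cauchy–Schwarz inequality gives $\pi^2\|\boldsymbol\xi-\mathbf u\|^2\le v\pi(1-\pi)$. That is, $\pi\le v/(v+\|\mathbf u-\boldsymbol\xi\|^2)$. This proves "$\le$" in (5).

Conversely, suppose $v>0$ and $c=\|\mathbf u-\boldsymbol\xi\|^2>0$. Let $\mathbf U=\boldsymbol\xi$ with probability $v/(v+c)$, and $\mathbf U=\mathbf u+(v/c)(\mathbf u-\boldsymbol\xi)$ otherwise. This variable is feasible, and

$$E[B-\ell(\mathbf U)]_+\ge[B-\ell(\boldsymbol\xi)]_+\frac v{v+c}.$$

If $v=0$ or $c=0$, take $\mathbf U=\mathbf u$. This proves (5). The Lipschitz bounds follow by writing $\mathbf U=\mathbf u+\sqrt v\,\mathbf U_0$ with $E\mathbf U_0=\mathbf 0$ and $E\|\mathbf U_0\|^2\le1$. The other assertions are immediate.

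In (6), the cases $t\le0$ and $\bar v=0$ are immediate. Otherwise we may take $\boldsymbol\xi-\mathbf u$ parallel to $\mathbf b$ in (3), with $a=B-1+\langle\mathbf b,\boldsymbol\xi\rangle\in[0,B]$. The quantity to maximize is $a\bar v/(\varrho^2+2(t-B)a+a^2)$. It increases up to $a=\varrho$ and then decreases. Substituting $a=\min\{\varrho,B\}$ gives (6). □

### A.3 Proof of Theorem 2: Convergence of the algorithm

We use the following consequence of the main theorem on perturbed stochastic gradient descent in [8].

**Lemma 3** ([8]) *Let $f\ge0$ on $\mathbb R^n$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. Suppose that the stochastic gradient is unbiased and satisfies $\Pr(\|\widehat\nabla-\nabla f\|\ge t)\le2e^{-t^2/(2\varsigma^2)}$ at every point. Given $\iota,\omega>0$, one can choose the step size and perturbation size so that, with probability at least $1-\omega$, some iterate satisfies*

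$$\|\nabla f\|\le\iota,\qquad\nabla^2f\succeq-\sqrt{L_2\iota}\;\mathbf I.\tag{16}$$

*The number of iterations is polynomial in $n,L_1,L_2,\varsigma,\iota^{-1},\log\omega^{-1}$ and the initial value of $f$.*

*Step 1: Regularity.* Let $n=(K+4)d$. Gaussian integration by parts bounds the $j$th derivative of the smoothed loss by $B\sqrt{j!}\,\delta^{-j}$. It bounds that of the smoothed $\lambda\Omega$ by $L\sqrt{(j-1)!}\,\delta^{1-j}$. We may therefore take

$$L_1=2B\delta^{-2}+L\delta^{-1}+\lambda,\qquad L_2=3B\delta^{-3}+2L\delta^{-2}.$$

The estimate $\widehat\nabla$ is unbiased, with error at most $B\delta^{-1}(\|\boldsymbol\Xi\|_F+1)+2L$. Hence Lemma 3 applies with $\varsigma=O(B\sqrt n/\delta+L)$. If $\iota\le1$, the gradient bounds also show that any point satisfying (16) has

$$\|\boldsymbol\Theta\|_F\le5(1+B/\delta+L)/\lambda.\tag{17}$$

*Step 2: Inequality (8) survives smoothing.* Let $\mathbf M^*$ minimize $F_P$. Then $\|\mathbf M^*\|_F^2\le2/\lambda$, since $F_P(\mathbf 0)\le1$. Define $\boldsymbol\Theta_\eta$ by (7). Write

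$$\boldsymbol\Xi=(\boldsymbol\Xi_0;\ \sqrt{1-\eta}\,\boldsymbol\Xi_1+\sqrt\eta\,\boldsymbol\Xi_2)$$

with independent standard Gaussian blocks. By Lemma 2 and monotonicity in $v$, the term $\delta\sqrt\eta\,\boldsymbol\Xi_2$ does not increase the expected loss. It adds $\eta\lambda\delta^2d/2$ to the expected penalty. Apply (8) for $\tilde P$ at $(\mathbf M+\delta\boldsymbol\Xi_0,\mathbf V+\delta\boldsymbol\Xi_1)$, with target $\mathbf M^*+\delta\boldsymbol\Xi_0$. The difference $\mathbf D$ is unchanged, so

$$Ef(\boldsymbol\Theta_\eta)\le(1-\eta)f(\boldsymbol\Theta)+\eta C_0,\tag{18}$$

where $C_0=E\,F_{\tilde P}(\mathbf M^*+\delta\boldsymbol\Xi_0)+\lambda\delta^2d/2$. By (9), the loss term of $F_P$ is $\sigma$-Lipschitz. Hence

$$C_0\le F_P^*+\epsilon B+(\sigma+L)\delta\sqrt n+\lambda\delta^2n/2.$$

*Step 3: Points satisfying (16) have a small value.* As $\eta\to0$, Taylor's formula gives

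$$Ef(\boldsymbol\Theta_\eta)=f(\boldsymbol\Theta)+\eta\langle\nabla f,(\mathbf D;-\mathbf V/2)\rangle+\tfrac\eta2E\,\nabla^2f[(\mathbf 0;\boldsymbol\Gamma\mathbf D),(\mathbf 0;\boldsymbol\Gamma\mathbf D)]+O(\eta^{3/2}).$$

Combining this with (16) and (18), we obtain

$$f(\boldsymbol\Theta)\le C_0+\iota(\|\mathbf D\|_F+\|\mathbf V\|_F)+\tfrac52\sqrt{L_2\iota}\,\|\mathbf D\|_F^2.\tag{19}$$

*Step 4: Conclusion.* By Lemma 1 and (9), the loss term of $G_P$ is $2\sigma$-Lipschitz. Its penalty is convex. Thus, at every point,

$$G_P(\boldsymbol\Theta)\le f(\boldsymbol\Theta)+\epsilon B+2\sigma\delta\sqrt n.$$

Choose an inverse-polynomial $\delta\le1$ with $(3\sigma+L)\delta\sqrt n+\lambda\delta^2n/2\le\kappa/3$. By (17), an inverse-polynomial $\iota$ makes the last two terms of (19) sum to at most $\kappa/3$.

The quadratic part of $f$ is explicit. The rest is the mean of a bounded variable plus a Lipschitz function of a Gaussian matrix. Polynomially many draws therefore estimate $f$ within $\kappa/6$ at all iterates, with probability at least $1-\omega/2$. Selecting the smallest estimate then loses at most $\kappa/3$. Applying Lemma 3 with $\omega/2$ completes the proof. □

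### A.4 Proofs of the statistical properties

#### A.4.1 Proof of Theorem 3: Risk bounds

Define $\rho(t)=t-[t-B/2]_+^2/(2B)$ for $t\le3B/2$, and $\rho(t)=B$ otherwise. This function is concave and nondecreasing, its derivative is $B^{-1}$-Lipschitz, and $\rho(t)\le\min\{t,B\}$. Also $\rho(0)=0$ and $\rho(B)=7B/8$.

Fix $\alpha\in(0,1]$ and $\mathbf s\in\partial\ell(\mathbf u)$. For $\mathbf U$ feasible in (5), let $S=\ell(\mathbf u)+\langle\mathbf s,\mathbf U-\mathbf u\rangle$. It has mean $\ell(\mathbf u)$ and variance at most $v$. Since $\ell$ is convex and nonnegative, $\alpha S\le\ell(\mathbf U)$. Hence

$$E\min\{\ell(\mathbf U),B\}\ge E\rho(\alpha S)\ge\rho(\alpha\ell(\mathbf u))-\frac{\alpha^2v}{2B}.$$

Take $\alpha=\min\{1,\sqrt{\lambda B/(5\sigma^2)}\}$. Then (9) gives $\alpha^2E_P\|\mathbf{Vx}\|^2/(2B)\le\lambda\|\mathbf V\|_F^2/10$. Consequently,

$$E_P\,\rho(\alpha\ell(\mathbf{Mx}))+\lambda J(\mathbf M)\le G_P(\mathbf M,\mathbf V)\le F_P^*+\zeta.\tag{20}$$

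For $t\ge0$, concavity and monotonicity give $\rho(\alpha t)\ge\alpha\rho(t)\ge\frac78\alpha\min\{t,B\}$. This proves (10).

If $\lambda B\ge5\sigma^2$, then $\alpha=1$. We have $\rho(t)\ge t-[t-B/2]_+^2/(2B)$ for all $t$, and $F_P\le R_P+\lambda J$. So (20) implies

$$R_P(\mathbf M)+\lambda J(\mathbf M)-\frac{E_P[\ell(\mathbf{Mx})-B/2]_+^2}{2B}\le R_P(\overline{\mathbf M})+\lambda J(\overline{\mathbf M})+\zeta.\tag{21}$$

For $B\ge2$, we have $[\ell(\mathbf{Mx})-B/2]_+\le\|\mathbf{Mx}\|$. The subtracted term is then at most $\lambda\|\mathbf M\|_F^2/10$, which gives (11).

By the Lipschitz property, the subtracted term is also at most $(\chi^2+\sigma^2\|\mathbf M-\overline{\mathbf M}\|_F^2)/B$. Since $R_P+\lambda J$ is $\lambda$-strongly convex, (21) gives

$$\Big(\frac\lambda2-\frac\lambda5\Big)\|\mathbf M-\overline{\mathbf M}\|_F^2\le\zeta+\frac{\chi^2}B.$$

This implies (12). □

#### A.4.2 Proof of Corollary 2: The minimax rate

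The assumptions give $B\ge2$. By (11) and Corollary 1, the excess risk is at most $\lambda r^2/2+2\epsilon B=2\sqrt5\,\sigma r\sqrt\epsilon$.

For the lower bound, use a single coordinate, let all labels be positive, and put $\pi=\sigma r\sqrt\epsilon/4\le1/4$. Under $P_0$, let $x=1/r$ with probability $\pi$, and $x=0$ otherwise. Let $P_1$ be $(1-\epsilon)P_0$ plus mass $\epsilon$ at $x=-\sigma/\sqrt{2\epsilon}$. Both satisfy (9), and $P_1$ is an $\epsilon$-contamination of both.

Let $M$ be selected from $P_1$. If $M\le r/2$, then $R_{P_0}(M)-R_{P_0}(r)\ge\pi/2$. If $M>r/2$, then

$$R_{P_1}(M)-R_{P_1}(0)\ge(2\sqrt2-1)\pi M/r\ge\pi/2.\qquad\square$$

#### A.4.3 Proof of Theorem 4: Breakdown point

Since $\|\overline{\mathbf M}\|_F\ge b$, we have $\lambda B\ge5\sigma^2$. Also $\chi^2\le\sigma^2\|\overline{\mathbf M}\|_F^2\le\lambda Bb^2/16$. Let $\epsilon<\lambda b^2/(32B)$. By Corollary 1 and (12), every local minimizer on the original or contaminated sample satisfies $\|\mathbf M-\overline{\mathbf M}\|_F^2<b^2/2$.

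For each $k$, the vector $\mathbf M^\top\mathbf w_k$ therefore makes an angle smaller than $45^\circ$ with $\overline{\mathbf M}^\top\mathbf w_k$. Any two such vectors have a positive inner product. □

### A.5 Proof of Theorem 5: The local bias

*Upper bound.* At a local minimizer of (13), for every unit vector $\mathbf a\in\mathbb R^d$,

$$\mathbf M_0-\mathbf M=\epsilon E_Q[\nabla_{\mathbf u}\phi_y\,\mathbf x^\top],\qquad\mathbf I+\epsilon E_Q[\langle\mathbf a,\mathbf x\rangle^2\nabla^2\phi_y]\succeq0.$$

If $\boldsymbol\Sigma$ satisfies (14), then

$$\big(\mathbf b^\top(\mathbf M_0-\mathbf M)\mathbf a\big)^2\le\epsilon^2E_Q[\langle\mathbf a,\mathbf x\rangle^2\langle\mathbf b,\nabla_{\mathbf u}\phi_y\rangle^2]\le-\epsilon^2E_Q[\langle\mathbf a,\mathbf x\rangle^2\langle\boldsymbol\Sigma,\nabla^2\phi_y\rangle]\le\epsilon\operatorname{tr}\boldsymbol\Sigma.$$

*Lower bound.* Fix $\mathbf b$. To each finitely supported law of $(t,\mathbf o,y)$, with $t$ real, associate

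$$m=E[t\langle\mathbf b,\nabla_{\mathbf u}\phi_y(\mathbf o)\rangle],\qquad\mathbf H=\mathbf I+E[t^2\nabla^2\phi_y(\mathbf o)].$$

These pairs form a convex set $\mathcal S$ containing $(0,\mathbf I)$. Let $m^*$ be the supremum of $m$ over the pairs with $\mathbf H\succ0$.

Given such a pair, take $d=K+h$, $\boldsymbol\Theta=[\mathbf 0,\ r\mathbf I]$ and $\mathbf x=(t/\sqrt\epsilon,\ \mathbf o/r)$, so that $\boldsymbol\Theta\mathbf x=\mathbf o$. Set $\boldsymbol\Theta_0=\boldsymbol\Theta+\epsilon E[\nabla\phi_y\,\mathbf x^\top]$. Then $\boldsymbol\Theta$ is stationary for (13). As $r\to\infty$, the Hessian there tends to $\operatorname{diag}(\mathbf H,\mathbf I)$. Thus $\boldsymbol\Theta$ is a strict local minimizer for large $r$. The first entry of $\mathbf b^\top(\mathbf M_0-\mathbf M)$ is $\sqrt\epsilon\,m$. Hence $\beta(\epsilon)\ge\sqrt\epsilon\,m^*$.

It remains to prove $c(\mathbf b)\le(m^*)^2$ when $m^*<\infty$. Separate $\mathcal S$ from the open convex set $\{m>m^*,\ \mathbf H\succ0\}$. This gives $a\ge0$ and $\boldsymbol\Sigma\succeq0$, not both zero, with $am+\langle\boldsymbol\Sigma,\mathbf H\rangle\le am^*$ on $\mathcal S$. The pair $(0,\mathbf I)$ excludes $a=0$, so we may take $a=1$. Put $\theta=m^*-\operatorname{tr}\boldsymbol\Sigma\ge0$. Point masses give

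$$t^2\langle\boldsymbol\Sigma,\nabla^2\phi_k\rangle+t\langle\mathbf b,\nabla_{\mathbf u}\phi_k\rangle-\theta\le0\qquad\text{for all }t\in\mathbb R.$$

The discriminant is nonpositive, which says that $4\theta\boldsymbol\Sigma$ satisfies (14). Its trace is $4\theta(m^*-\theta)\le(m^*)^2$. □

### A.6 Proof of Theorem 6: Three auxiliary functions

*Sufficiency.* It is enough to treat $h=3$. Put

$$S=(1+\mathcal L(\mathbf u,k))^{-4}+\|\mathbf z\|^2,\qquad\phi_k=S^{-1/4}-1.$$

This is a bounded Lipschitz extension. It satisfies

$$\Delta_{\mathbf z}\phi_k=-\tfrac32S^{-5/4}+\tfrac54\|\mathbf z\|^2S^{-9/4}\le-\tfrac14S^{-5/4}.$$

Also $\|\nabla_{\mathbf u}\phi_k\|\le S^{-5/4}(1+\mathcal L)^{-5}\le\min\{1,S^{-5/4}\}$. Hence (14) holds with $\boldsymbol\Sigma=\operatorname{diag}(\mathbf 0,4\mathbf I_3)$, and Theorem 5 gives $\beta(\epsilon)\le\sqrt{12\epsilon}$.

*Necessity.* Suppose that $h\le2$ and the local bias is finite. Apply Theorem 5 and sum (14) over an orthonormal basis. This gives $\boldsymbol\Sigma\succeq0$ with

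$$\langle\boldsymbol\Sigma,\nabla^2\phi_k\rangle+\|\nabla_{\mathbf u}\phi_k\|^2\le0\qquad\text{everywhere, for all }k.\tag{22}$$

Let $(\mathbf U_t,\mathbf Z_t)$ be a Brownian motion with covariance $\boldsymbol\Sigma$, and let $\mathcal E$ be the range of $\boldsymbol\Sigma$. Gaussian regression gives $\mathbf U_t=\mathbf{TZ}_t+\mathbf U'_t$, where $\mathbf T$ is a constant matrix and $\mathbf U'$ is a Brownian motion independent of $\mathbf Z$.

Suppose first that $\mathbf U'\equiv\mathbf 0$. Then $\dim\mathcal E\le2$. On each translate of $\mathcal E$, the function $\phi_k$ is bounded below and, in suitable linear coordinates, superharmonic. By Liouville's theorem it is constant there. Then (22) forces $\nabla_{\mathbf u}\phi_k\equiv\mathbf 0$, contradicting (15).

Otherwise, choose $k$ such that $\langle\mathbf U'_t,\mathbf w_k\rangle$ is nondegenerate. Let $c_k$ be the left side of (15), and choose $\mathbf u_0$ with $\mathcal L(\mathbf u_0,k)<c_k$. Let $m_k<c_k$ be the infimum of $\phi_k$ on $(\mathbf u_0,\mathbf 0)+\mathcal E$. By uniform continuity, choose $\delta>0$ so that $\phi_k$ changes by at most $(c_k-m_k)/2$ over distances up to $(1+\|\mathbf T\|_2)\delta$.

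Start the motion at any $(\mathbf u,\mathbf z)\in(\mathbf u_0,\mathbf 0)+\mathcal E$. Let $t_1$ be the first time after $t_0$ at which $\|\mathbf z+\mathbf Z_t\|\le\delta$. It is finite almost surely, because $\mathbf z$ lies in the space in which $\mathbf Z$ moves, and that space has dimension at most two. At time $t_1$, the motion is within $(1+\|\mathbf T\|_2)\delta$ of

$$(\mathbf u-\mathbf{Tz}+\mathbf U'_{t_1},\ \mathbf 0).$$

The time $t_1\ge t_0$ is independent of $\mathbf U'$. For large $t_0$, the first component therefore has a negative inner product with $\mathbf w_k$ with probability at least $1/3$. On this event, $\phi_k-m_k\ge(c_k-m_k)/2$ at the stopped motion.

By (22) and Itô's formula, $\phi_k-m_k$ along the motion is a nonnegative supermartingale. Optional stopping gives

$$\phi_k(\mathbf u,\mathbf z)-m_k\ge(c_k-m_k)/6.$$

This holds at every point of $(\mathbf u_0,\mathbf 0)+\mathcal E$, contradicting the definition of $m_k$. □

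## References

1. Adhikari R and Zeng S. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
2. Brown LD. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist., 42(3):855–903, 1971.
3. Burer S and Monteiro RDC. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 95(2):329–357, 2003.
4. Cepeda V, Gómez A, and Han S. Robust support vector machines via conic optimization. arXiv:2402.01797, 2024.
5. Cheng Y, Diakonikolas I, Ge R, and Soltanolkotabi M. High-dimensional robust mean estimation via gradient descent. In International Conference on Machine Learning, 2020.
6. Diakonikolas I, Kamath G, Kane DM, Li J, Steinhardt J, and Stewart A. Sever: A robust meta-algorithm for stochastic optimization. In International Conference on Machine Learning, 2019.
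7. Gao C, Lowy A, Zhou X, and Wright SJ. Optimal rates for robust stochastic convex optimization. In Symposium on Foundations of Responsible Computing, 2025.
8. Jin C, Netrapalli P, Ge R, Kakade SM, and Jordan MI. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. J. ACM, 68(2), 2021.
9. Luo L, Xie Y, Zhang Z, and Li W-J. Support matrix machines. In International Conference on Machine Learning, pages 938–947, 2015.
10. Mei S, Bai Y, and Montanari A. The landscape of empirical risk for nonconvex losses. Ann. Statist., 46(6A):2747–2774, 2018.
11. Mei S, Misiakiewicz T, Montanari A, and Oliveira RI. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In Conference on Learning Theory, 2017.
12. Qian C, Tran-Dinh Q, Fu S, Zou C, and Liu Y. Robust multicategory support matrix machines. Math. Program., 176(1–2):429–463, 2019.
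13. Scarf H. A min-max solution of an inventory problem. In Studies in the Mathematical Theory of Inventory and Production, pages 201–209. Stanford University Press, 1958.
14. Stein CM. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 9(6):1135–1151, 1981.
15. Wu Y and Liu Y. Robust truncated hinge loss support vector machines. J. Amer. Statist. Assoc., 102(479):974–983, 2007.
16. Xu L, Crammer K, and Schuurmans D. Robust support vector machine training via convex outlier ablation. In AAAI Conference on Artificial Intelligence, 2006.
17. Zhang C and Liu Y. Multicategory angle-based large-margin classification. Biometrika, 101(3):625–640, 2014.
18. Zhang R, Mei Y, Shi J, and Xu H. Robustness and tractability for non-convex M-estimators. arXiv:1906.02272, 2019.
19. Zhao J, Yu G, and Liu Y. Assessing robustness of classification using an angular breakdown point. Ann. Statist., 46(6B):3362–3389, 2018.
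20. Zhu B, Jiao J, and Steinhardt J. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.
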